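# Imitation by Classification: Must the Error Be Propagated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a simpler proof of the bound of Piot, Geist and Pietquin for Apprenticeship Learning (AL) reduced to classification in a discounted Markov Decision Process (MDP). Earlier proofs follow the classification error through time, using a performance difference identity, the time of the first mistake, or a comparison of state distributions. We instead subtract a fixed penalty from the reward of every action that the classifier would not choose. Inspecting a single state-action pair shows that the penalized expert cannot beat the classifier, and the bound is obtained by averaging this statement. The constant is unchanged, no assumption is added, and no auxiliary result is cited in the proof.

## 1 Introduction

This paper revisits the basic guarantee for an apprentice that imitates an expert by training a classifier on the expert's actions. Piot, Geist and Pietquin [3, Th. 1] proved that, with discount factor $\gamma$, a classification error $\epsilon_C$ costs at most a multiple of $\epsilon_C/(1-\gamma)^2$ in value. Finite horizon bounds had been obtained in [5,7], and a related discounted bound appears in [9].

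The difficulty is that, after a mistake, the apprentice and the expert may visit different states. The usual response is to propagate the error: one first relates the two policies over all time steps, and then estimates each step. Can the first stage be dispensed with?

It can, by changing the reward. All discounted returns lie in an interval $[-M,M]$. Suppose that each departure from the classifier's action is penalized by $2M$. A single penalty then cancels anything that the departure could gain, so the classifier becomes optimal. Hence, under the original reward, the expert's lead is at most the total penalty that it would pay, which is a discounted count of classification errors.

First, we fix notations and state the theorem. Then, we compare the argument with earlier ones and identify the ideas that it borrows. Finally, we check that the constant cannot be improved. The complete proof is in the appendix.

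## 2 Background and Notations

### 2.1 General Notations

For a finite set $\mathcal X$, we write $\Delta_{\mathcal X}$ for the probability distributions on $\mathcal X$. Functions and distributions are treated as column vectors. For $f\in\mathbb R^{\mathcal X}$ and $\mu\in\Delta_{\mathcal X}$, we set $\mathbb E_\mu[f]=\sum_x\mu(x)f(x)$ and $\|f\|_\infty=\max_x|f(x)|$.

### 2.2 Markov Decision Process

We consider an MDP with finite state and action spaces $\mathcal S$ and $\mathcal A$, dynamics $\mathcal P(s'|s,a)$, reward $\mathcal R\in\mathbb R^{\mathcal S\times\mathcal A}$ and discount factor $\gamma\in[0,1)$. A policy $\pi$ draws its action in state $s$ from $\pi(\cdot|s)$. If it is deterministic, this action is written $\pi(s)$. Its transition matrix is $P_\pi(s,s')=\sum_a\pi(a|s)\mathcal P(s'|s,a)$.

The return of a trajectory is $\sum_{t\ge0}\gamma^t\mathcal R(s_t,a_t)$. Its expectation under $\pi$ is $v^\pi_{\mathcal R}(s)$ when the initial state is $s$, and $\mathcal Q^\pi_{\mathcal R}(s,a)$ when the initial action is also set to $a$. Splitting off the first reward gives, with $s'\sim\mathcal P(\cdot|s,a)$ and $a'\sim\pi(\cdot|s')$:

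$$
\begin{aligned}
\mathcal Q^\pi_{\mathcal R}(s,a)&=\mathcal R(s,a)+\gamma\,\mathbb E[\mathcal Q^\pi_{\mathcal R}(s',a')],\\
v^\pi_{\mathcal R}(s)&=\mathcal R(s,a)+\gamma\,\mathbb E[v^\pi_{\mathcal R}(s')]\quad\text{if $\pi$ is deterministic and $a=\pi(s)$.}
\end{aligned}\tag{1}
$$

## 3 Theoretical Study

This section states the bound, discusses its earlier proofs and examines its constant.

### 3.1 AL Reduced to Classification

The expert policy $\pi_E$ may be stochastic and need not be optimal. Demonstrations have the law $\mu_E(s,a)=\nu(s)\pi_E(a|s)$, where $\nu\in\Delta_{\mathcal S}$ is arbitrary. A classifier is a deterministic policy $\pi_C$, and its error is

$$\epsilon_C=\mu_E\{(s,a): a\neq\pi_C(s)\}.$$

The concentration coefficient of [3] is

$$C_\nu=(1-\gamma)\sum_{t\ge0}\gamma^tc_\nu(t),\qquad c_\nu(t)=\max_{s\in\mathcal S}\frac{(\nu^TP_{\pi_E}^t)(s)}{\nu(s)}.$$

Where $\nu$ vanishes, we read $0/0=0$ and $x/0=\infty$ for $x>0$. We take $C_\nu$ finite, since otherwise there is no bound to prove. It equals $1$ when $\nu$ is stationary for the expert.

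**Theorem 1 (Piot, Geist and Pietquin [3]).** *For every expert $\pi_E$, every classifier $\pi_C$ and every reward $\mathcal R\in\mathbb R^{\mathcal S\times\mathcal A}$:*

$$\mathbb E_\nu[v^{\pi_E}_{\mathcal R}-v^{\pi_C}_{\mathcal R}]\le\frac{2C_\nu\|\mathcal R\|_\infty}{(1-\gamma)^2}\,\epsilon_C.$$

The appendix proves Th. 1 with the penalty described in the introduction, taking $M=\|\mathcal R\|_\infty/(1-\gamma)$. The irreducibility assumed throughout [3] plays no role.

### 3.2 Comparison with Earlier Proofs

Each route to Th. 1, including ours, bounds the rewards by $\|\mathcal R\|_\infty$ and the probability of a mistake at time $t$ by $c_\nu(t)\epsilon_C$. The routes differ in what else they need. We know of three earlier ones.

*Performance difference.* The proof in [3] first establishes a form of the identity of Kakade and Langford [1]:

$$\mathbb E_\nu[v^{\pi_E}_{\mathcal R}-v^{\pi_C}_{\mathcal R}]=\sum_{t\ge0}\gamma^t\,\mathbb E\big[\mathcal Q^{\pi_C}_{\mathcal R}(s_t,a_t)-v^{\pi_C}_{\mathcal R}(s_t)\,\big|\,s_0\sim\nu,\pi_E\big].$$

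This requires inverting and expanding $I-\gamma P_{\pi_E}$, or telescoping along a trajectory and conditioning at each time. A two-case check follows: the integrand vanishes when $a_t=\pi_C(s_t)$ and is at most $2M$ otherwise.

*First mistake.* Ross and Bagnell [5] split trajectories according to whether a mistake has already occurred. The same idea is expressed as a coupling in [6]. To obtain Th. 1 this way, one identifies the two processes up to their first disagreement, bounds the loss from then on, and applies a union bound over the time of that disagreement.

*State distributions.* Xu, Li and Yu [9] pass from the distance between the policies to the distance between their discounted state distributions, then to state-action distributions, and then to values.

The first two routes are already short, so the saving is best measured in ingredients. The first consists of an identity, a two-case check and an average. Ours consists of a two-case check and an average. Once the reward is penalized, the check is made at one maximizing pair, and the scalar implication $\delta\le\gamma\delta\Rightarrow\delta\le0$ makes the identity unnecessary. Nor is there a coupling, a stopping time or a union bound, and the apprentice's state distribution is never examined.

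The tools themselves are classical. Enforcing a constraint by a large finite penalty is the exact penalty principle of Zangwill [10]. Modifying a reward to make a given policy optimal is the subject of policy teaching [4]. The closest argument that we know is due to Thomas, Luo and Ma [8, Sec. 3.1], in safe reinforcement learning. They choose a penalty by comparing the best penalized return with the worst unpenalized one, as our first case does. Our second case is the usual contraction argument of dynamic programming. Our contribution is the observation that these tools give Th. 1 directly, which we have not seen elsewhere.

### 3.3 The Constant of the Bound

Although the penalty looks crude, the constant that it yields is optimal for every $\gamma$. The following example, in the spirit of those in [2,5,9], shows this. It is not needed for the proof.

Let $\mathcal S=\{x,y\}$ and $\nu(y)=p\in(0,1)$. Action 1 earns $+1$ and draws the next state from $\nu$. Action 2 earns $-1$ and leaves the state unchanged. The expert always plays 1, while the classifier plays 1 in $x$ and 2 in $y$. Thus $C_\nu=\|\mathcal R\|_\infty=1$ and $\epsilon_C=p$.

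Let $G$ be the left-hand side of Th. 1. The value difference is $2/(1-\gamma)$ in $y$ and, by (1), $\gamma G$ in $x$. Hence $G=2p/(1-\gamma)+(1-p)\gamma G$, that is,

$$G=\frac{2p}{(1-\gamma)(1-\gamma+\gamma p)}.$$

The ratio of $G$ to the bound $2p/(1-\gamma)^2$ tends to $1$ as $p\to0$.

## 4 Conclusion and Perspectives

The bound of [3] follows, with its optimal constant, from one fact: a deterministic policy becomes optimal when departures from it are penalized by the full range of the returns. In the language of inverse reinforcement learning, the proof exhibits a reward that explains the classifier and evaluates the expert under that reward. A possible continuation is to look for smaller, state-dependent penalties that can be estimated from demonstrations, since they would indicate which mistakes the classifier should most avoid.

## Appendix: Proof of Th. 1

Let $M=\|\mathcal R\|_\infty/(1-\gamma)$, so that every return for $\mathcal R$ lies in $[-M,M]$. Set

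$$\mathcal R'(s,a)=\mathcal R(s,a)-2M\,\mathbf 1_{\{a\ne\pi_C(s)\}},\qquad \mathcal Q=\mathcal Q^{\pi_E}_{\mathcal R'},\qquad v=v^{\pi_C}_{\mathcal R}.$$

Choose a pair $(s,a)$ maximizing $\mathcal Q(s,a)-v(s)$, and call the maximum $\delta$.

- If $a\ne\pi_C(s)$, a penalty is paid at once and later penalties only lower the return. So $\mathcal Q(s,a)\le M-2M\le v(s)$.
- If $a=\pi_C(s)$, the first rewards in (1) cancel. So $\delta=\gamma\,\mathbb E[\mathcal Q(s',a')-v(s')]\le\gamma\delta$, where $s'\sim\mathcal P(\cdot|s,a)$ and $a'\sim\pi_E(\cdot|s')$.

In both cases $\delta\le0$, so $\mathcal Q(s,a)\le v(s)$ for all pairs. Averaging under $\mu_E$, and writing $(s_t,a_t)$ for the expert's trajectory from $s_0\sim\nu$:

$$
\begin{aligned}
\mathbb E_\nu[v^{\pi_E}_{\mathcal R}-v]\le\mathbb E_\nu[v^{\pi_E}_{\mathcal R}-v^{\pi_E}_{\mathcal R'}]
&\overset{(a)}{=}2M\sum_{t\ge0}\gamma^t\Pr\big(a_t\ne\pi_C(s_t)\big)\\
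&\overset{(b)}{\le}2M\sum_{t\ge0}\gamma^tc_\nu(t)\,\epsilon_C=\frac{2C_\nu\|\mathcal R\|_\infty}{(1-\gamma)^2}\,\epsilon_C.
\end{aligned}
$$

Step (a) is the definition of $\mathcal R'$. Step (b) uses that $(s_t,a_t)$ has the law $(\nu^TP^t_{\pi_E})(s)\,\pi_E(a|s)\le c_\nu(t)\,\mu_E(s,a)$. ∎
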